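\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Last-iterate rates for the primal-dual fixed-point algorithm on its whole
range of step sizes, with or without a saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual fixed-point (PDFP) algorithm of Chen, Huang and Zhang minimizes a sum
$f_1+f_2\circ B+f_3$ of convex functions, where $\nabla f_1$ is $1/\beta$-Lipschitz. Their
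main theorem gives convergence, with no rate, under a qualification condition and for
parameters $\lambda\|B\|^2<1$, $\gamma<2\beta$. The PDFP operator need not be nonexpansive in
any norm, so the usual way to a last-iterate rate is closed. We construct a Lyapunov sequence
for the residual which does not refer to a solution and which decreases on the whole range
$\lambda\|B\|^2<4/3$, $\gamma<2\beta$. It gives a dimension-free $O(k^{-1/2})$ bound on the
last-iterate residual when a saddle point exists. The same order holds with no saddle point,
and even for infeasible problems, if the closest feasible problem has a nonempty bounded
solution set; the primal iterates then approach that set. For arbitrary data the residual
converges to the smallest possible vector. Examples show that the range and the order are
optimal.
\end{abstract}

\section{Introduction}

We study the minimization problem
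\begin{equation}\label{P}
  \min_{x\in\R^n}\ f_1(x)+f_2(Bx)+f_3(x).
\end{equation}
The functions $f_1,f_2,f_3$ are proper, lower semicontinuous and convex, $f_1$ is
differentiable on $\R^n$ with a $1/\beta$-Lipschitz gradient, and $B$ is an $m\times n$
matrix with spectral norm $\|B\|$. We take $\beta$ finite; if $f_1$ is affine, $\beta$ may be
as large as we wish. The fused LASSO and constrained total variation restoration have this
form. Chen, Huang and Zhang \cite{CHZ} solve \eqref{P} by the iteration
\begin{equation}\label{alg}
 \text{(PDFP)}\qquad\left\{
 \begin{aligned}
  y^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^k),\\
  v^{k+1}&=(I-\prox_{\frac\gamma\lambda f_2})(By^{k+1}+v^k),\\
  x^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^{k+1}),
 \end{aligned}\right.
\end{equation}
which we write as $u^{k+1}=T(u^k)$ with $u^k=(v^k,x^k)$. Put $D=B(\dom f_3)-\dom f_2$. Their
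main result \cite[Theorem 3.1]{CHZ} assumes that \eqref{P} has a solution, that $0$ is in the
relative interior of $D$, and that $\lambda\|B\|^2<1$ and $\gamma<2\beta$. It concludes that
$u^k$ converges to a fixed point of $T$. It gives no rate, and it does not cover constraints
that only touch or that are inconsistent.

Related methods for \eqref{P} include Condat's algorithm \cite{Condat}, AFBA \cite{LP} and
PD3O \cite{Yan}. The bound $1$ on $\lambda\|B\|^2$ has been raised to the optimal value $4/3$
for the linearized augmented Lagrangian method \cite{HMY}, for PDFP with $f_3=0$ \cite{LiYan}
and for the Chambolle--Pock method (PDHG) \cite{LiYan2}. Dai and Yan \cite{DaiYan} prove
ergodic rates for large steps. They also show that AFBA and PD3O can diverge inside the
rectangle
\begin{equation}\label{range}
  \lambda>0,\qquad \lambda\|B\|^2<\tfrac43,\qquad 0<\gamma<2\beta .
\end{equation}
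Last-iterate rates for such methods are usually derived from averagedness of the iteration
operator \cite{DavisYin,Yan,LuYang}, which is not available for PDFP (Remark \ref{rem:shear}).
For problems with no saddle point, Malitsky \cite{Mal} treats averaged iterates of PDHG under
linear equality constraints. Ryu, Liu and Yin \cite{RLY} treat the mean and the lower limit of
the Douglas--Rachford objective values. Andrews, Carpentier and Taylor \cite{ACT} obtain
last-iterate results for the augmented Lagrangian method, which solves a coupled subproblem at
each step.

We describe the last iterate of \eqref{alg} on all of \eqref{range}. Let $d$ be the point of
least norm in $\overline D$. As in \cite{CG,ACT}, consider the \emph{closest feasible problem}
\begin{equation}\label{Pd}
  p^*=\inf_{x\in\R^n}F_d(x),\qquad F_d(x)=f_1(x)+f_2(Bx-d)+f_3(x),
\end{equation}
with solution set $S=\{x:F_d(x)=p^*<+\infty\}$. If \eqref{P} is feasible, then $d=0$ and
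\eqref{Pd} is \eqref{P}. Let $\rho_k$ be the residual of the optimality conditions of
\eqref{Pd} at the $k$th iterate; see \eqref{rho}. Under \eqref{range} we prove the following.
\begin{enumerate}
\item With no assumption on solvability, $u^{k+1}-u^k$ converges. Its limit consists of the
smallest primal and dual infeasibility vectors (Theorem \ref{thm:general}).
\item If $T$ has a fixed point $u^*$, then $u^k$ converges and
$\rho_k\le C\|u^0-u^*\|_\lambda/\sqrt k$, where $C$ depends only on $\lambda\|B\|^2$ and
$\gamma/\beta$. More generally, if \eqref{Pd} has a saddle point, then $x^k$ converges and
$\rho_k=o(k^{-1/2})$ (Theorem \ref{thm:saddle}). This contains \cite[Theorem 3.1]{CHZ}.
\item If $S$ is nonempty and bounded, then $\rho_k=O(k^{-1/2})$, $\dist(x^k,S)\to0$, and the
objective values tend to $p^*$. No multiplier or qualification condition is needed, and
\eqref{P} may be infeasible (Theorem \ref{thm:nosaddle}).
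\end{enumerate}
All three rest on one inequality, Lemma \ref{lem:key}. It compares the new iterate with a
geometric average of the earlier ones, in place of a solution. The average occurs only in the
proof, and the algorithm is unchanged.

Section \ref{sec:alg} fixes the notation and defines the residuals. Section \ref{sec:conv}
contains the convergence analysis. Section \ref{sec:conn} relates it to work on other
algorithms, and Section \ref{sec:ex} gives examples which show that the results are sharp.

\section{The primal-dual fixed-point algorithm}\label{sec:alg}

\subsection{Preliminaries and notations}

We write $\chi_\Omega$ for the indicator function of a set $\Omega$, $f^*$ for the conjugate
of $f$, and $\varphi=f_1+f_3$. As in \cite{CHZ}, $\|(v,x)\|_\lambda^2=\lambda\|v\|^2+\|x\|^2$.
We use the following standard facts. The relation $x=\prox_f(y)$ is equivalent to
$y-x\in\partial f(x)$. The maps $\prox_f$ and $I-\prox_f$ are nonexpansive. Moreover
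\begin{equation}\label{coco}
 \ip{\nabla f_1(x)-\nabla f_1(y)}{x-y}\ge\beta\|\nabla f_1(x)-\nabla f_1(y)\|^2 ,
\end{equation}
so $I-\gamma\nabla f_1$ is nonexpansive for $0<\gamma<2\beta$. Since $D$ is convex and $d$ is
the projection of $0$ onto $\overline D$,
\begin{equation}\label{projineq}
 \ip{r-d}{d}\ge0,\qquad \|r-d\|^2\le\|r\|^2-\|d\|^2\qquad\text{for all }r\in D .
\end{equation}
The dual counterpart of $D$ is $D'=\gamma(\dom\varphi^*+B^T\dom f_2^*)$. Let $d'$ be the
point of least norm in $\overline{D'}$. Then \eqref{projineq} also holds for $D'$ and $d'$.

A \emph{saddle point} of \eqref{Pd} is a pair $(v^*,x^*)$ with
\begin{equation}\label{kkt}
 0\in\gamma\partial\varphi(x^*)+\lambda B^Tv^*,\qquad
 \lambda v^*\in\gamma\partial f_2(Bx^*-d).
\end{equation}
If $T$ has a fixed point, then $d=0$. When $d=0$, the fixed points of $T$ are exactly the
saddle points. One exists under the assumptions of \cite{CHZ}, by \cite[Theorem 2.1]{CHZ}.

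The next lemma is a standard recession argument.

\begin{lem}\label{lem:growth}
Let $S$ be nonempty and bounded, and let $M>0$. There are $\alpha,c>0$ such that
$\varphi(x)+f_2(z)\ge\alpha\|x\|-c$ whenever $\|Bx-z-d\|\le M$.
\end{lem}
\begin{proof}
Put $\Psi(x,z)=\varphi(x)+f_2(z)$, take $x^*\in S$, and let $z^*=Bx^*-d$. If the claim fails,
there are $(x_j,z_j)$ with $\|Bx_j-z_j-d\|\le M$ and $\Psi(x_j,z_j)<\|x_j\|/j-j$. As $\Psi$ is
bounded below on bounded sets, $\|x_j\|\to\infty$. Along a subsequence,
$(x_j-x^*)/\|x_j-x^*\|$ tends to a unit vector $\nu$. Fix $t>0$ and let
$t_j=t/\|x_j-x^*\|$. The points $(1-t_j)(x^*,z^*)+t_j(x_j,z_j)$ tend to
$(x^*+t\nu,z^*+tB\nu)$. By convexity, the upper limit of $\Psi$ along them is at most $p^*$.
Lower semicontinuity gives $x^*+t\nu\in S$ for all $t>0$, a contradiction.
\end{proof}

\subsection{Residuals of PDFP}

For $k\ge1$ define
\begin{gather*}
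 z^k=\prox_{\frac\gamma\lambda f_2}(By^k+v^{k-1}),\qquad r^k=Bx^k-z^k,\qquad
 \Phi_k=f_1(x^k)+f_2(z^k)+f_3(x^k),\\
 a^k=x^{k-1}-x^k-\gamma\big(\nabla f_1(x^{k-1})-\nabla f_1(x^k)\big).
\end{gather*}
In the objective value $\Phi_k$ we evaluate $f_2$ at $z^k$, because $Bx^k-d$ may lie outside
its domain. By \eqref{alg},
\begin{equation}\label{incl}
 a^k\in\gamma\partial\varphi(x^k)+\lambda B^Tv^k,\qquad
 \lambda v^k\in\gamma\partial f_2(Bx^k-r^k).
\end{equation}
So $(a^k,r^k-d)$ is the error in \eqref{kkt} at $u^k$. We measure it together with the step:
\begin{equation}\label{rho}
 \rho_k^2=\|a^k\|^2+\lambda\|r^k-d\|^2+\|u^{k+1}-u^k-(d,0)\|_\lambda^2 .
\end{equation}

Replace $f_1,f_2,f_3,B,\beta,v^k$ by
$\gamma f_1$, $\gamma f_2(\cdot/\sqrt\lambda)$, $\gamma f_3$, $\sqrt\lambda B$,
$\beta/\gamma$, $\sqrt\lambda v^k$. This turns \eqref{alg} into the same algorithm with both
parameters equal to $1$. It multiplies $z^k,r^k,d$ by $\sqrt\lambda$ and $\Phi_k,p^*$ by
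$\gamma$, and it leaves $x^k,a^k,d',S,\rho_k$ unchanged. The theorems are stated for general
parameters, but \emph{in the notation below and in all lemmas and proofs we assume}
\begin{equation}\label{scaled}
 \gamma=\lambda=1,\qquad \|B\|^2<\tfrac43,\qquad\beta>\tfrac12 .
\end{equation}

Put $g^k=\nabla f_1(x^k)$ and $w^k=v^k-kd$ for $k\ge0$. For $k\ge1$ put
\begin{gather*}
 \delta^k=x^{k-1}-x^k,\quad \eta^k=g^{k-1}-g^k,\quad b^k=v^k-v^{k-1},\quad
 e^k=y^k-x^k,\quad h^k=(r^k,-a^k),\\
 R_k=\|a^k\|^2+\|r^k\|^2-\|d\|^2,\qquad
 \varepsilon_k=\big(\|h^{k+1}-h^k\|^2+\|\eta^{k+1}\|^2+\|e^{k+1}\|^2\big)^{1/2}.
\end{gather*}
Since $b^k=By^k-z^k$, we have
\begin{equation}\label{rel}
 \delta^k=a^k+\eta^k,\qquad b^k=r^k+Be^k,\qquad r^k,b^k\in D,\qquad a^k\in D' .
\end{equation}
In particular $R_k\ge0$ and
\begin{equation}\label{step}
 \|u^{k+1}-u^k-h^{k+1}\|\le2\varepsilon_k .
\end{equation}
The subgradient inequalities for \eqref{incl} add up to
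\begin{equation}\label{subgrad}
 \varphi(x)+f_2(z)\ge\Phi_k+\ip{a^k}{x-x^k}-\ip{v^k}{Bx-z-r^k}\qquad\text{for all }x,z .
\end{equation}
Given $\bar x\in\dom F_d$, let
$E_k=F_d(\bar x)-\Phi_k+\ip{a^k}{x^k-\bar x}-\ip{v^k}{r^k-d}$. From \eqref{subgrad} at
$(\bar x,B\bar x-d)$ and from \eqref{projineq},
\begin{equation}\label{E}
 0\le E_k\le F_d(\bar x)-\Phi_k+\ip{a^k}{x^k-\bar x}-\ip{w^k}{r^k-d}.
\end{equation}

\begin{remark}\label{rem:shear}
For every $\gamma,\lambda>0$, the operator $T$ can fail to be nonexpansive in all norms. Take
$n=m=1$, $B=1$, $f_1=0$, $f_2=\chi_{\{1\}}$ and $f_3=\chi_{[0,\infty)}$. On the open strip
$-\lambda<x-\lambda v<0$ we have $T(v,x)=(v-1,\,x-\lambda v+\lambda)$. The linear part is a
shear. Its powers are unbounded, so every induced norm of it exceeds $1$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

The starting point $u^0$ is arbitrary. In Sections \ref{sec:lyap}--\ref{sec:saddle}, $c$ and
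$C$ denote positive constants that depend only on the numbers $\|B\|$ and $\beta$ in
\eqref{scaled}.

\subsection{A Lyapunov sequence for the residual}\label{sec:lyap}

Call a tuple $\xi=(x,v,a,r,g)$ \emph{admissible} if
\[
 g=\nabla f_1(x),\qquad a-g-B^Tv\in\partial f_3(x),\qquad v\in\partial f_2(Bx-r).
\]
By \eqref{incl}, $\xi^k=(x^k,v^k,a^k,r^k,g^k)$ is admissible for $k\ge1$. On the space of all
tuples define the quadratic form
\[
 \Gamma(\xi)=\ip ax-\ip rv-\beta\|g\|^2 .
\]
The second part of the next lemma is the three-point argument of \cite[Lemma 3.1]{CHZ},
applied to an arbitrary admissible tuple instead of a solution.

\begin{lem}\label{lem:three}
If $\xi$ and $\xi'$ are admissible, then $\Gamma(\xi'-\xi)\ge0$. If $\xi$ is admissible,
$k\ge0$ and $e=e^{k+1}$, then
\begin{equation}\label{three}
 \Gamma(\xi^{k+1}-\xi)\ge\|e\|^2+\ip{(a-g)-(a^{k+1}-g^{k+1})+B^T(v^k-v)}{e}.
\end{equation}
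\end{lem}
\begin{proof}
Let $p=a-g-B^Tv$ and $z=Bx-r$, and define $p',z'$ from $\xi'$ in the same way. Then
\[
 \Gamma(\xi'-\xi)=\ip{p'-p}{x'-x}+\ip{v'-v}{z'-z}
 +\big(\ip{g'-g}{x'-x}-\beta\|g'-g\|^2\big).
\]
The three terms are nonnegative, by monotonicity and \eqref{coco}. Now take $\xi'=\xi^{k+1}$.
The first line of \eqref{alg} says that $q=a^{k+1}-g^{k+1}-e-B^Tv^k$ lies in
$\partial f_3(y^{k+1})$. Adding three subgradient inequalities for $f_3$ gives
\[
 \ip{p}{y^{k+1}-x}+\ip{q}{x^{k+1}-y^{k+1}}+\ip{p'}{x-x^{k+1}}\le0 .
\]
That is, $\ip{p'-p}{x^{k+1}-x}\ge\ip{p-q}{e}$, and $\ip{p-q}e$ is the right side of
\eqref{three}.
\end{proof}

Define the averages $\hat\xi^k=(\hat x^k,\hat v^k,\hat a^k,\hat r^k,\hat g^k)$ by
\begin{equation}\label{avg}
 \hat\xi^0=\xi^1,\qquad \hat\xi^k=\tfrac13\hat\xi^{k-1}+\tfrac23\xi^k\quad(k\ge1).
\end{equation}
Thus $\hat\xi^k=\sum_{j=1}^k\pi_{kj}\xi^j$, where $\pi_{11}=1$, $\pi_{k+1,k+1}=2/3$ and
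$\pi_{k+1,j}=\pi_{kj}/3$ for $j\le k$. By Lemma \ref{lem:three},
\[
 \omega_k:=\sum_j\pi_{kj}\Gamma(\xi^j-\hat\xi^k)
 =\frac12\sum_{i,j}\pi_{ki}\pi_{kj}\Gamma(\xi^i-\xi^j)\ge0 .
\]
For $k\ge1$ put
\[
 \hat\delta^k=\hat x^{k-1}-\hat x^k,\qquad \hat\eta^k=\hat g^{k-1}-\hat g^k,\qquad
 \hat b^k=\hat v^k-\hat v^{k-1},\qquad s^k=\hat b^k-\hat r^k .
\]
The first three vanish at $k=1$. By \eqref{avg},
$\hat b^{k+1}=\frac13\hat b^k+\frac23b^{k+1}$, and likewise for $\hat\delta$ and $\hat\eta$.
Hence \eqref{rel} gives
\begin{equation}\label{hatrel}
 \hat\delta^{k+1}=\hat a^{k+1}+\hat\eta^{k+1}-3^{-k}a^1,\qquad
 s^{k+1}=\tfrac13s^k+\tfrac23Be^{k+1},\qquad s^1=-r^1 .
\end{equation}
Finally, let
\[
 \hat R_k=\|\hat a^k\|^2+\|\hat r^k\|^2-\|d\|^2,\qquad
 W_k=\hat R_k+\omega_k+\tfrac18\|s^k\|^2 .
\]
Since $D$ is convex, $\hat r^k\in D$, so $\hat R_k\ge\|\hat a^k\|^2+\|\hat r^k-d\|^2$.

\begin{lem}\label{lem:key}
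Let $k\ge1$, $e=e^{k+1}$, and
\[
 P_k=\hat a^{k+1}-\hat a^k+\hat\eta^{k+1},\qquad Q_k=\hat r^{k+1}-\hat r^k+s^{k+1},\qquad
 \theta_k=2\cdot3^{-k}\ip{P_k-\hat\eta^{k+1}}{a^1}.
\]
Then
\begin{equation}\label{key}
 W_k-W_{k+1}+\theta_k\ge\|P_k-\tfrac12e\|^2+\|Q_k-\tfrac14Be\|^2
 +(2\beta-1)\|\hat\eta^{k+1}\|^2+\tfrac3{16}\big(4\|e\|^2-3\|Be\|^2\big).
\end{equation}
\end{lem}
\begin{proof}
Write $\Gamma_k=\Gamma(\hat\xi^{k+1}-\hat\xi^k)$. By \eqref{avg},
\[
 \xi^{k+1}-\hat\xi^k=\tfrac32(\hat\xi^{k+1}-\hat\xi^k),\qquad
 \xi^{k+1}-\hat\xi^{k+1}=\tfrac12(\hat\xi^{k+1}-\hat\xi^k).
\]
As $\Gamma$ is quadratic, every tuple $\xi$ satisfies
$\sum_j\pi_{kj}\Gamma(\xi-\xi^j)=\Gamma(\xi-\hat\xi^k)+\omega_k$. Taking $\xi=\hat\xi^{k+1}$
gives
\begin{equation}\label{omega}
 \omega_{k+1}=\tfrac13(\Gamma_k+\omega_k)+\tfrac23\cdot\tfrac14\Gamma_k
 =\tfrac13\omega_k+\tfrac12\Gamma_k .
\end{equation}

Average \eqref{three} over $\xi=\xi^j$, $1\le j\le k$, with weights $\frac23\pi_{kj}$, and
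over $\xi=\xi^{k+1}$ with weight $\frac13$. The left side becomes
$\frac23(\frac94\Gamma_k+\omega_k)$, which equals $2\Gamma_k+\omega_k-\omega_{k+1}$ by
\eqref{omega}. The right side is affine in $\xi$, and the mean of $\xi$ is
$\xi^{k+1}-(\hat\xi^{k+1}-\hat\xi^k)$. At this mean, $(a-g)-(a^{k+1}-g^{k+1})=-P_k$ and
\[
 v^k-v=\hat b^{k+1}-b^{k+1}=-\tfrac12(\hat b^{k+1}-\hat b^k)=-\tfrac12(Q_k-s^k).
\]
Therefore
\begin{equation}\label{averaged}
 2\Gamma_k+\omega_k-\omega_{k+1}\ge\|e\|^2-\ip{P_k}{e}-\tfrac12\ip{Q_k-s^k}{Be}.
\end{equation}

By the definition of $\Gamma$,
\[
 2\Gamma_k=-2\ip{\hat a^{k+1}-\hat a^k}{\hat\delta^{k+1}}
 -2\ip{\hat r^{k+1}-\hat r^k}{\hat r^{k+1}+s^{k+1}}-2\beta\|\hat\eta^{k+1}\|^2 .
\]
Insert \eqref{hatrel}, and apply the identity
$-2\ip{p'-p}{p'+q}=\|p\|^2-\|p'\|^2-\|p'-p+q\|^2+\|q\|^2$ to both inner products. This gives
\begin{equation}\label{Gammak}
 2\Gamma_k=\hat R_k-\hat R_{k+1}-\|P_k\|^2-\|Q_k\|^2+\|s^{k+1}\|^2
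 -(2\beta-1)\|\hat\eta^{k+1}\|^2+\theta_k .
\end{equation}
Also, \eqref{hatrel} gives
$\frac98\|s^{k+1}\|^2=\frac18\|s^k\|^2+\frac12\ip{s^k}{Be}+\frac12\|Be\|^2$. Substituting this
and \eqref{Gammak} in \eqref{averaged}, we get
\[
 W_k-W_{k+1}+\theta_k\ge\|P_k\|^2-\ip{P_k}e+\|e\|^2+\|Q_k\|^2-\tfrac12\ip{Q_k}{Be}
 -\tfrac12\|Be\|^2+(2\beta-1)\|\hat\eta^{k+1}\|^2 .
\]
Completing the two squares gives \eqref{key}.
\end{proof}

The last two terms of \eqref{key} show where the conditions \eqref{range} enter. We now absorb
$\theta_k$ and return from the averages to the iterates.

\begin{lem}\label{lem:V}
There is a nonnegative, nonincreasing sequence $\{V_k\}_{k\ge1}$ with
$V_1\le C(\|a^1\|^2+\|r^1\|^2)$ such that, for all $k\ge1$,
\begin{align}
 \varepsilon_k^2&\le C(V_k-V_{k+1}),\label{V1}\\
 \rho_k^2&\le CV_k,\label{V2}\\
 V_k&\le R_{k+1}+C(V_k-V_{k+1}).\label{V3}
\end{align}
Moreover, $\{R_k\}$ converges.
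\end{lem}
\begin{proof}
Put $\tau_k=9^{-k}\|a^1\|^2$ and
\[
 H_k=\|P_k\|^2+\|Q_k\|^2+\|\hat\eta^{k+1}\|^2+\|e^{k+1}\|^2,\qquad
 J_k=\|\hat a^k-\hat a^{k-1}\|^2+\|\hat r^k-\hat r^{k-1}\|^2+\|\hat\eta^k\|^2 .
\]
By \eqref{scaled}, the right side of \eqref{key} is at least $cH_k$ for some $c\in(0,1]$,
which we fix. Young's inequality, \eqref{hatrel} and the definitions of $P_k,Q_k$ give
\begin{equation}\label{small}
 |\theta_k|\le\tfrac c2H_k+\tfrac4c\tau_k,\qquad
 \|s^{k+1}\|^2\le\tfrac13\|s^k\|^2+H_k,\qquad J_{k+1}\le5H_k+\|s^k\|^2 .
\end{equation}
Define $V_k=W_k+\frac9c\tau_k+\frac c4\|s^k\|^2+\frac c{40}J_k$. The bound on $V_1$ follows
from $\omega_1=J_1=0$ and $s^1=-r^1$. By \eqref{key} and \eqref{small},
\begin{equation}\label{decr}
 \Delta_k:=V_k-V_{k+1}\ge\tfrac c{40}\big(H_k+J_k+\|s^k\|^2+\tau_k\big).
\end{equation}
So $H_k$, $J_k$, $J_{k+1}$, $\|s^k\|^2$, $\|s^{k+1}\|^2$, $\tau_k$ and $|\theta_k|$ are all at
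most $C\Delta_k$.

From $\xi^k=\hat\xi^k+\frac12(\hat\xi^k-\hat\xi^{k-1})$ we get
\[
 \varepsilon_k^2\le C(J_k+J_{k+1}+H_k),\qquad
 \|a^k\|^2+\|r^k-d\|^2\le2\hat R_k+J_k\le CV_k .
\]
The first bound gives \eqref{V1}. The second, with \eqref{step} and \eqref{V1}, gives
\eqref{V2}.

For \eqref{V3}, let $Y=\hat R_{k+1}-\hat R_k$, and write $O(\Delta_k)$ for a quantity of
absolute value at most $C\Delta_k$. The definition of $V_k$ gives
$\omega_k-\omega_{k+1}=Y+O(\Delta_k)$, and \eqref{Gammak} gives $2\Gamma_k=-Y+O(\Delta_k)$.
By \eqref{omega},
\[
 \tfrac23\omega_k=\omega_k-\omega_{k+1}+\tfrac12\Gamma_k=\tfrac34Y+O(\Delta_k).
\]
Convexity of the squared norm gives $Y\le\frac23(R_{k+1}-\hat R_k)$. Hence
$\hat R_k+\frac43\omega_k\le R_{k+1}+C\Delta_k$. Since $\omega_k\ge0$ and
$V_k=\hat R_k+\omega_k+O(\Delta_k)$, this proves \eqref{V3}.

Finally, $\Delta_k\to0$, so $J_k\to0$. As $(\hat a^k,\hat r^k)$ is bounded,
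$R_k-\hat R_k\to0$. Now $\hat R_k\le V_k\le R_{k+1}+C\Delta_k$ shows that $R_k\to\lim_jV_j$.
\end{proof}

By \eqref{V1} and the Cauchy--Schwarz inequality applied to tails,
\begin{equation}\label{eps}
 \sum_{k\ge N}\varepsilon_k^2\le CV_N,\qquad \sum_{k=1}^N\varepsilon_k=o(\sqrt N).
\end{equation}

\subsection{Convergence for arbitrary data}

\begin{theorem}\label{thm:general}
Assume only \eqref{range}. Then $r^k\to d$, $a^k\to d'$ and $u^{k+1}-u^k\to(d,-d')$.
\end{theorem}
\begin{proof}
Let $\mu=\|(d,d')\|$. We first show that
\begin{equation}\label{speed}
 \limsup_{k\to\infty}\|u^k\|/k\le\mu .
\end{equation}
Take $x\in\dom f_3$, $z\in\dom f_2$, $p\in\dom\varphi^*$ and $v\in\dom f_2^*$. Put $u=(v,x)$,
$h=(Bx-z,-p-B^Tv)$ and $p^k=a^k-B^Tv^k\in\partial\varphi(x^k)$. The subgradient and
Fenchel--Young inequalities give
\[
 \ip{h^k-h}{u^k-u}=-\ip{p^k-p}{x^k-x}-\ip{v^k-v}{z^k-z}\le M,
\]
where $M=\varphi(x)+\varphi^*(p)-\ip px+f_2(z)+f_2^*(v)-\ip vz\in[0,\infty)$. With
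$t_k=\|u^k-u\|$, \eqref{step} yields
\[
 t_{k+1}(t_{k+1}-t_k)\le\ip{u^{k+1}-u}{u^{k+1}-u^k}\le M+(\|h\|+2\varepsilon_k)t_{k+1}.
\]
So for every $L>0$ we have
$\max\{L,t_{k+1}\}\le\max\{L,t_k\}+\|h\|+2\varepsilon_k+M/L$. Hence
$\limsup t_k/k\le\|h\|$. The infimum of $\|h\|$ over all choices of $x,z,p,v$ is $\mu$, and
\eqref{speed} follows.

Lemma \ref{lem:three} gives $\ip{h^i-h^j}{u^i-u^j}\le0$ for $i,j\ge1$. With \eqref{step}, this
implies
\[
 \|u^{k+1+l}-u^{k+1}\|\le\|u^{k+l}-u^k\|+2\varepsilon_k+2\varepsilon_{k+l}\qquad(k,l\ge1).
\]
Sum over $1\le k<l^2$ and use \eqref{eps} and \eqref{speed}. As $l\to\infty$,
\[
 \|u^{l^2+l}-u^{l^2}\|\le\|u^{l+1}-u^1\|+o(l)\le\mu l+o(l).
\]
Let $\sigma_l=\sum_{j=l^2}^{l^2+l-1}\varepsilon_j$. By \eqref{step} and
$\|h^{j+1}-h^j\|\le\varepsilon_j$, we have $\|u^{l^2+l}-u^{l^2}-lh^{l^2}\|\le3l\sigma_l$.
Moreover $\sum_l\sigma_l^2/l\le\sum_j\varepsilon_j^2<\infty$, so $\liminf\sigma_l=0$. It
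follows that $\liminf\|h^k\|\le\mu$. By Lemma \ref{lem:V}, $\|h^k\|$ converges. By
\eqref{projineq} for $D$ and for $D'$,
\[
 \|r^k-d\|^2+\|a^k-d'\|^2\le\|h^k\|^2-\mu^2 ,
\]
so the left side tends to $0$. The last claim follows from \eqref{step}.
\end{proof}

\subsection{Convergence rate with a saddle point}\label{sec:saddle}

The next lemma adapts \cite[Lemma 3.2]{CHZ} to a dual sequence that drifts by $d$ at each
step.

\begin{lem}\label{lem:fejer}
Let $(v^*,x^*)$ be a saddle point of \eqref{Pd}. Put $g^*=\nabla f_1(x^*)$,
$\zeta^*=x^*-g^*$, $\zeta^k=x^k-g^k$ and $A_k=\|\zeta^k-\zeta^*\|^2+\|w^k-v^*\|^2$. Then for
$k\ge0$,
\begin{equation}\label{fejer}
 A_k-A_{k+1}+\|e^{k+1}\|^2\ge c\big(R_{k+1}+\|g^{k+1}-g^*\|^2\big).
\end{equation}
\end{lem}
\begin{proof}
We drop the index $k+1$ from $a,r,b,e$ and put $\tilde g=g^{k+1}-g^*$. Apply \eqref{three} to
the admissible tuple $(x^*,v^*,0,d,g^*)$. Since $a=\zeta^k-\zeta^{k+1}$ and
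$x^{k+1}-x^*=\zeta^{k+1}-\zeta^*+\tilde g$, twice that inequality reads
\begin{align*}
 \|\zeta^k-\zeta^*\|^2-\|\zeta^{k+1}-\zeta^*\|^2
 \ge{}&\|a-\tilde g-e\|^2+(2\beta-1)\|\tilde g\|^2+\|e\|^2\\
 &+2\ip{r-d}{v^{k+1}-v^*}+2\ip{Be}{v^k-v^*}.
\end{align*}
Using $v^j=w^j+jd$ and $w^{k+1}-w^k=b-d=(r-d)+Be$, we rewrite the second line as
\[
 \|w^{k+1}-v^*\|^2-\|w^k-v^*\|^2+\|r\|^2-\|d\|^2-\|Be\|^2+2k\ip{b-d}{d}.
\]
The last term is nonnegative because $b\in D$. As $\|B\|^2<4/3$, we obtain
\[
 A_k-A_{k+1}+\|e\|^2\ge\|a-\tilde g-e\|^2+(2\beta-1)\|\tilde g\|^2+\tfrac23\|e\|^2
 +\|r\|^2-\|d\|^2 ,
\]
which implies \eqref{fejer}.
\end{proof}

\begin{theorem}\label{thm:saddle}
Assume \eqref{range}, and let \eqref{Pd} have a saddle point $u^*=(v^*,x^*)$. Then $x^k$
converges to a point of $S$, the sequence $v^k-kd$ is bounded, and
\[
 \rho_k=o(k^{-1/2}),\qquad|\Phi_k-p^*|=o(k^{-1/2}).
\]
If $u^*$ is a fixed point of $T$, then $u^k$ converges to a fixed point of $T$, and
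\begin{equation}\label{rate}
 \rho_k\le\frac{C\|u^0-u^*\|_\lambda}{\sqrt k},\qquad
 \|u^k-u^*\|_\lambda\le C\|u^0-u^*\|_\lambda\qquad(k\ge1),
\end{equation}
where $C$ depends only on $\lambda\|B\|^2$ and $\gamma/\beta$.
\end{theorem}
\begin{proof}
Put $\Sigma=A_0+\|e^1\|^2+V_1$. By \eqref{eps}, $\sum_{k\ge1}\|e^k\|^2\le C\Sigma$. So
\eqref{fejer} shows that $A_k$ converges and that
\begin{equation}\label{summed}
 \sup_kA_k+\sum_{k\ge1}\big(R_k+\|g^k-g^*\|^2\big)\le C\Sigma .
\end{equation}
Then \eqref{V3} gives $\sum_kV_k\le C\Sigma$. Since $V_k$ is nonincreasing, $kV_k\le C\Sigma$
and $kV_k\to0$. By \eqref{V2}, the same holds for $k\rho_k^2$. By \eqref{summed},
$g^k\to g^*$, and $x^k=\zeta^k+g^k$ and $w^k$ are bounded.

By \eqref{kkt}, $x^*$ minimizes $\varphi+\ip{B^Tv^*}{\cdot}$ and $Bx^*-d$ minimizes
$f_2-\ip{v^*}{\cdot}$. Adding the two statements shows that $x^*\in S$ and
$\Phi_k-p^*\ge-\ip{v^*}{r^k-d}$. It also shows that $(v^*,\bar x)$ is a saddle point for every
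$\bar x\in S$. The lower bound on $\Phi_k$, together with \eqref{E} for $\bar x=x^*$, gives
$|\Phi_k-p^*|=O(\rho_k)$. Since $z^k-(Bx^k-d)\to0$, lower semicontinuity puts every cluster
point of $\{x^k\}$ in $S$.

Let $\bar x$ and $\bar x'$ be two cluster points. At both, $\nabla f_1$ equals $g^*$. The
sequences $A_k$ formed with $(v^*,\bar x)$ and with $(v^*,\bar x')$ both converge. Their
difference tends to $-\|\bar x-\bar x'\|^2$ along one subsequence and to
$\|\bar x-\bar x'\|^2$ along another. Hence $\bar x=\bar x'$, and $x^k$ converges.

Now let $u^*$ be a fixed point of $T$, so that $d=0$ and $w^k=v^k$. Since $T$ is continuous and
$u^{k+1}-u^k\to0$, any cluster point of $\{u^k\}$ is a fixed point. The sequence $A_k$ formed
with it converges and has a subsequence tending to $0$. So $v^k$ converges too. A step of
\eqref{alg} from $u^*$ returns $y=x=x^*$ and $v=v^*$. The maps $\prox_{f_3}$,
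$I-\prox_{f_2}$ and $I-\nabla f_1$ are nonexpansive, so $\|y^1-x^*\|$, $\|v^1-v^*\|$ and
$\|x^1-x^*\|$ are at most $C\|u^0-u^*\|$. The same bound follows for $\|e^1\|$, $\|a^1\|$ and
$\|r^1\|=\|b^1-Be^1\|$. Thus $\Sigma\le C\|u^0-u^*\|^2$, and \eqref{rate} follows from
$k\rho_k^2\le C\Sigma$ and \eqref{summed}.
\end{proof}

\subsection{Convergence rate without a saddle point}

In this subsection $C$ may depend on the problem, on $u^0$ and on $\bar x$, but not on the
iteration index. Fix $\bar x\in\dom F_d$ and put
\[
 U_k=(w^k,x^k-\bar x),\qquad X_k=\|x^k-\bar x\|,\qquad G_k=E_k+\ip{a^k}{x^k-\bar x}.
\]
By \eqref{E} and \eqref{V2},
\begin{equation}\label{point}
 E_k+\Phi_k-F_d(\bar x)\le-\ip{h^k-(d,0)}{U_k}\le C\sqrt{V_k}\,\|U_k\| .
\end{equation}

\begin{lem}\label{lem:mean}
Suppose that $\underline\Phi=\liminf\Phi_k>-\infty$. Then $\|U_N\|=O(\sqrt N)$,
$\sum_{k=1}^N\Phi_k\le CN$ and $\underline\Phi\le F_d(\bar x)$. If
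$\underline\Phi=F_d(\bar x)$, then $\|U_N\|=o(\sqrt N)$.
\end{lem}
\begin{proof}
We have $U_{k+1}-U_k=u^{k+1}-u^k-(d,0)$. By \eqref{step}, \eqref{point} and $E_{k+1}\ge0$,
\[
 \tfrac12\|U_{k+1}\|^2-\tfrac12\|U_k\|^2\le\ip{U_{k+1}}{U_{k+1}-U_k}
 \le F_d(\bar x)-\Phi_{k+1}+2\varepsilon_k\|U_{k+1}\| .
\]
With $M_N=\max_{1\le k\le N}\|U_k\|$, summation gives
\begin{equation}\label{mean}
 \tfrac12\|U_N\|^2+\sum_{k=2}^N\big(\Phi_k-F_d(\bar x)\big)
 \le\tfrac12\|U_1\|^2+2M_N\sum_{k=1}^{N-1}\varepsilon_k .
\end{equation}
Since $\Phi_k$ is bounded below, \eqref{mean} and \eqref{eps} imply
$M_N^2\le CN+CM_N\sqrt N$, so $M_N=O(\sqrt N)$. By \eqref{eps} again, the right side of
\eqref{mean} is $o(N)$. The remaining claims follow on dividing by $N$.
\end{proof}

\begin{lem}\label{lem:energy}
For $k\ge1$,
\begin{equation}\label{energy}
 \tfrac12R_{k+1}\le G_k-G_{k+1}+2\varepsilon_kX_{k+1}+4\varepsilon_k^2 .
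\end{equation}
\end{lem}
\begin{proof}
Inequality \eqref{subgrad} at $(x^{k+1},z^{k+1})$ gives
\[
 E_k-E_{k+1}\ge\ip{a^k-a^{k+1}}{x^{k+1}-\bar x}+\ip{b^{k+1}}{r^{k+1}-d}.
\]
Also
\[
 \ip{a^k}{x^k-\bar x}-\ip{a^{k+1}}{x^{k+1}-\bar x}
 =\ip{a^k-a^{k+1}}{x^{k+1}-\bar x}+\ip{a^k}{\delta^{k+1}}.
\]
By \eqref{rel} and Young's inequality,
\begin{align*}
 \ip{b^{k+1}}{r^{k+1}-d}&\ge\tfrac12\big(\|r^{k+1}\|^2-\|d\|^2-\|Be^{k+1}\|^2\big)
 \ge\tfrac12\big(\|r^{k+1}\|^2-\|d\|^2\big)-\varepsilon_k^2,\\
 \ip{a^k}{\delta^{k+1}}&\ge\|a^{k+1}\|^2-2\varepsilon_k\|a^{k+1}\|-\varepsilon_k^2
 \ge\tfrac12\|a^{k+1}\|^2-3\varepsilon_k^2 .
\end{align*}
Add the first two displays and use $\|a^k-a^{k+1}\|\le\varepsilon_k$.
\end{proof}

\begin{theorem}\label{thm:nosaddle}
Assume \eqref{range}. Suppose that $S$ is nonempty and bounded, or that $d\in D$ and $\{x^k\}$
is bounded. Then $S$ is nonempty, $\{x^k\}$ is bounded, and
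\[
 \rho_k=O(k^{-1/2}),\qquad\dist(x^k,S)\to0,\qquad\Phi_k\to p^*,\qquad
 \|v^k-kd\|=o(\sqrt k).
\]
In particular, if \eqref{Pd} has a unique solution, then $x^k$ converges to it.
\end{theorem}
\begin{proof}
In both cases $\dom F_d\ne\emptyset$, and there is $\alpha>0$ with
\begin{equation}\label{coercive}
 \Phi_k\ge\alpha X_k-C\qquad(k\ge1).
\end{equation}
Indeed, $r^k$ is bounded by \eqref{V2}. In the first case we apply Lemma \ref{lem:growth}. In
the second, $(x^k,z^k)$ is bounded, so $\Phi_k$ is bounded below. Lemma \ref{lem:mean} and
\eqref{coercive} now give
\[
 \|U_k\|\le C\sqrt k,\qquad\sum_{k=1}^NX_k\le CN .
\]
Put $t_k=1+\sqrt{kV_k}$. By \eqref{point} and \eqref{coercive},
\begin{equation}\label{EX}
 E_k+\alpha X_k\le Ct_k .
\end{equation}

We claim that $t_k$ is bounded. For $N\le k\le2N$, monotonicity of $V_k$ gives $t_k\le2t_N$.
As $E_k\ge0$ and $a^k$ is bounded, \eqref{EX} gives $X_k\le Ct_N$ and $|G_k|\le Ct_N$ for
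these $k$. Hence $\sum_{k=N+1}^{2N}X_k^2\le CNt_N$, and by \eqref{eps},
\[
 \sum_{k=N}^{2N-1}\varepsilon_kX_{k+1}\le C\sqrt{V_N}\sqrt{Nt_N}\le Ct_N^{3/2}.
\]
Sum \eqref{V3} and \eqref{energy} over $N\le k<2N$. Since $V_N\le V_1$ and $t_N\ge1$, we get
\[
 NV_{2N}\le\sum_{k=N}^{2N-1}V_k\le\sum_{k=N}^{2N-1}R_{k+1}+CV_N\le Ct_N^{3/2}.
\]
Thus $t_{2N}\le Ct_N^{3/4}$. By induction, $t_{2^j}\le\max\{t_1,C^4\}$ for all $j$, and the
claim follows. So $V_k=O(1/k)$ and $\rho_k=O(k^{-1/2})$. By \eqref{EX}, $\{x^k\}$ is bounded.

Choose a subsequence along which $\Phi_k\to\underline\Phi$ and $x^k\to\tilde x$. Along it
$z^k\to B\tilde x-d$, so $F_d(\tilde x)\le\underline\Phi$. By Lemma \ref{lem:mean},
$\underline\Phi\le F_d(\bar x)$ for every $\bar x\in\dom F_d$. Hence $\tilde x\in S$ and
$\underline\Phi=p^*$. Now take $\bar x=\tilde x$. Lemma \ref{lem:mean} gives
$\|U_k\|=o(\sqrt k)$, and \eqref{point} gives
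\[
 \Phi_k-p^*\le C\sqrt{V_k}\,\|U_k\|\to0 .
\]
So $\Phi_k\to p^*$. By lower semicontinuity, every cluster point of the bounded sequence
$\{x^k\}$ lies in $S$.
\end{proof}

\subsection{Linear convergence rate for special cases}

The linear rate in \cite[Theorem 3.2]{CHZ} needs $f_2^*$ to be strongly convex and
$I-\gamma\nabla f_1$ to be a contraction. This excludes the fused LASSO. Estimate \eqref{rate}
covers it, by the usual error bound argument.

\begin{cor}
Assume \eqref{range}. Let $f_1,f_2,f_3$ be piecewise linear-quadratic, and let the set $Z$ of
fixed points of $T$ be nonempty. Then $u^k$ converges R-linearly to a point of $Z$.
\end{cor}
\begin{proof}
The graph of each $\partial f_i$ is a finite union of polyhedra
\cite[Proposition 12.30]{RW}. So is the graph of the map that sends $(a,r)$ to the set of all
$(v,x)$ for which $(x,v,a,r,\nabla f_1(x))$ is admissible. Such a map is locally upper
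Lipschitz at every point \cite[Proposition 1]{Rob}, and its value at $(0,0)$ is $Z$. Hence
$\dist(u^k,Z)\le\kappa\rho_k$ for some $\kappa>0$ and all large $k$. Apply \eqref{rate} with
$u^k$ as starting point and its nearest point in $Z$ as $u^*$. For a fixed integer
$l\ge4C^2\kappa^2$ and all large $k$, we get $\dist(u^{k+l},Z)\le\frac12\dist(u^k,Z)$ and
$\|u^k-\lim_ju^j\|\le(C+1)\dist(u^k,Z)$.
\end{proof}

\section{Connections to other algorithms}\label{sec:conn}

For $f_3=0$, PDFP is the method PDFP$^2$O of \cite{CHZ13}, also called PAPC. Li and Yan
\cite{LiYan} proved that it converges under \eqref{range} when a saddle point exists, and Dai
and Yan \cite{DaiYan} proved an ergodic gap rate in the same setting. Theorem \ref{thm:saddle}
concerns the last iterate and allows any $f_3$. Its proof pays for a term of the wrong sign
with the decrease of a second Lyapunov sequence, as is done in \cite{DaiYan}. Lemma
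\ref{lem:key} uses both evaluations of $\prox_{\gamma f_3}$. AFBA and PD3O make only one, and
the counterexample in \cite[Section 6]{DaiYan} shows that Theorem \ref{thm:saddle} fails for
them.

Obtaining a last-iterate rate from a monotone and summable residual is a known scheme. See
\cite{DavisYin} for averaged operators, \cite{LuYang} for PDHG, and \cite{COZ} for
extragradient and optimistic gradient methods. The new part here is the sequence $W_k$. The
nonnegativity of its term $\omega_k$ is a form of the transportation formula for enlargements
of monotone operators \cite{BSS}.

For an averaged operator, the steps converge to the minimal displacement vector
\cite{Pazy,BBR}. This fact is used to detect infeasibility with Douglas--Rachford splitting
\cite{RLY} and PDHG \cite{ADLL}. Theorem \ref{thm:general} proves the corresponding statement
for PDFP. The bound by $M$ in its proof is the device of Brezis and Haraux \cite{BH}.

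For $d\ne0$, the convergence of $x^k$ in Theorem \ref{thm:saddle} is an analogue of the result
of Bauschke and Moursi \cite{BM} on Douglas--Rachford shadows. Lemma \ref{lem:mean} is close to
the mean value estimate in \cite[Lemma 5]{RLY}. Theorem \ref{thm:nosaddle} has the same type
of conclusion as \cite{ACT}. The analysis there treats the augmented Lagrangian method as a
proximal point method on the dual function. PDFP does not minimize the Lagrangian in $x$. This
causes the term $\varepsilon_kX_{k+1}$ in \eqref{energy}, which the doubling argument controls.

\section{Examples}\label{sec:ex}

\subsection{The range of the parameters}

Let $n=m=1$, $f_1=f_3=0$ and $f_2=\chi_{\{0\}}$. Then $T$ is linear, with characteristic
polynomial $t^2-2(1-\lambda B^2)t+(1-\lambda B^2)$. Its value at $-1$ is $4-3\lambda B^2$. So
for $\lambda B^2\ge4/3$ there is an eigenvalue $\le-1$, and the steps need not converge. This
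obstruction is known \cite{HMY,LiYan}. If instead $f_1(x)=x^2/(2\beta)$ and $f_2=f_3=0$, then
$x^{k+1}=(1-\gamma/\beta)x^k$, and the steps need not converge for $\gamma\ge2\beta$. Thus no
pair of parameters can be added to \eqref{range}.

\subsection{The order of the rate}

From now on $\gamma=\lambda=1$. In the first problem above, let $0<B<1$, $u^0=(0,1)$ and
$u^*=0$. Each step multiplies $x^2+(1-B^2)v^2$ by $1-B^2$. Also $a^k=Bv^k$ and $r^k=Bx^k$.
Hence $\rho_k^2\ge B^2(1-B^2)^k$. For $B^2=1/(k+1)$ this is at least $1/(3k+3)$. A prescribed
larger value of $\|B\|$ is obtained by adding an independent coordinate started at $0$. So the
uniform order in \eqref{rate} is optimal.

The exponent in Theorem \ref{thm:nosaddle} is optimal even on a fixed problem. Let $B=1$,
$f_1=0$ and $f_2=\chi_{\{0\}}$. Let $f_3(x)=1/\log x$ on $(0,\exp(-2)]$, $f_3(0)=0$, and
$f_3=+\infty$ elsewhere. This function is closed and convex, $S=\{0\}$, and $r^k=x^k\to0$.
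Since $\partial f_3(0)=\emptyset$, \eqref{incl} gives $v^k-a^k=1/(x^k\log^2x^k)$ for large
$k$. A rate $\rho_k=O(k^{-q})$ with $q>1/2$ would therefore contradict $v^k=o(\sqrt k)$.

\subsection{The iterates need not converge without a saddle point}

For $t\ge1$ let $\psi_\pm(t)=(2\pm\sin\log t)/t$. These functions are convex, because
$\psi_\pm''(t)\ge(4-\sqrt{10})t^{-3}$. Take $n=1$, $m=3$, $f_1=0$, $f_3=\chi_{[-1,1]}$,
$Bx=(x/2,-x/2,0)$, and
\[
 f_2(z)=\sup_{v\in\Omega}\ip{v}{z+(1,1,0)},\qquad
 \Omega=\{(v_1,v_2,t):t\ge1,\ v_1\le-\psi_+(t),\ v_2\le-\psi_-(t)\}.
\]
Then $f_2(Bx)=0$ on $[-1,1]$, so $d=0$ and $S=[-1,1]$. Theorem \ref{thm:nosaddle} gives
$r^k\to0$ and $\|v^{k+1}-v^k\|=O(k^{-1/2})$.

The point $v^k$ maximizes $\ip{\cdot}{c^k}$ over $\Omega$, where $c^k=z^k+(1,1,0)$. We have
$c_3^k\to0$, and $c^k_1,c^k_2\ge1/4$ for large $k$. So for large $k$,
$v^k=(-\psi_+(t_k),-\psi_-(t_k),t_k)$ with some $t_k\ge1$. Compare $t_k$ with $4t_k$, using
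$1/t\le\psi_\pm(t)\le3/t$. This gives $t_k^2|c_3^k|\ge1/24$, so $t_k\to\infty$. Since
$|t_{k+1}-t_k|=O(k^{-1/2})$ and $t_k=O(\sqrt k)$, we have $|t_{k+1}-t_k|=O(1/t_k)$. The primal
update is
\[
 x^k=\proj_{[-1,1]}\big(x^{k-1}+t_k^{-1}\sin\log t_k\big).
\]
Let $L=\exp(\pi/6+j\pi)$ with $j$ a large integer. On $[L,2L]$ we have
$(-1)^j\sin\log t\ge1/2$. The sequence $t_k$ stays in this interval for at least a constant
times $L^2$ consecutive steps. Each of them moves $x^k$ by at least $1/(4L)$ towards $(-1)^j$,
until that point is reached. Hence $x^k=1$ and $x^k=-1$ both occur infinitely often. In
Theorem \ref{thm:nosaddle}, the conclusion $\dist(x^k,S)\to0$ cannot be replaced by
convergence of $x^k$.

\subsection{Existence of a solution is not enough}

We use a standard conic program with a duality gap. Let
$K=\{x\in\R^3:x_1^2\le2x_2x_3,\ x_2\ge0,\ x_3\ge0\}$, which is a self-dual cone. Take
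$f_1(x)=x_1$, $f_2=\chi_{\{0\}}$, $f_3=\chi_K$ and $Bx=x_3$. Then $S=\{(0,t,0):t\ge0\}$,
$p^*=0$ and $\Phi_k=x_1^k$. Suppose that $\dist(x^k,S)\to0$. Then $\Phi_k\to0$, and Lemma
\ref{lem:mean} gives $\|u^k\|=o(\sqrt k)$. Since $\proj_K(y)-y\in K$ for all $y$, we have
$x^k-x^{k-1}+(1,0,v^k)\in K$. Summing,
\[
 x^N-x^0+\Big(N,\,0,\,\sum_{k=1}^Nv^k\Big)\in K .
\]
This gives $(N+o(\sqrt N))^2\le o(N^{1/2})\,o(N^{3/2})$, which is false. So boundedness cannot
be dropped from Theorem \ref{thm:nosaddle}.

\section{Conclusion}

Although the PDFP operator need not be nonexpansive, its residual is controlled by a decreasing
sequence whenever $\lambda\|B\|^2<4/3$ and $\gamma<2\beta$. This gives an optimal last-iterate
rate on the largest possible range of parameters. It also allows the qualification condition of
\cite{CHZ} to be replaced by boundedness of the solution set, and it extends the result to
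infeasible problems. We have not determined how the best constant in \eqref{rate} behaves near
the boundary of the range.

\end{document}
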